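# Coresets for Clustering in Every Embedding That Agrees with the Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clustering coreset is normally built for one embedding of the data. Comparison-based algorithms rest on the observation that different embeddings can disagree on distances and still agree on which pairs are closer. We ask whether all such embeddings share a small coreset, and prove that they do. For every ordering of the pairs of $n$ items, one weighted subset is an $\epsilon$-coreset for $(k,z)$-clustering in all Euclidean embeddings, of all dimensions, that respect the ordering. Up to factors polylogarithmic in $k/\epsilon$, its size is $\log n$ times the optimal classical bound, and this is best possible. Such a subset can be found from noisy comparisons with no distance queries. We also locate two boundaries of this phenomenon. It tolerates violations of the ordering by a factor $1+\Theta(\epsilon^2)$ and no more. Among coordinatewise dissimilarities it holds exactly for those of negative type, and hence in $\ell_p$ exactly for $p\le2$. Beyond either boundary, more than half of the items must be kept.

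## 1 Introduction

To cluster images or documents, one usually maps them to vectors first. Given a set $P$ of $n$ items and an *embedding* $x:P\to\mathbb R^d$, the $(k,z)$-clustering problem asks for a set $C\subset\mathbb R^d$ of at most $k$ centers minimizing

$$\mathrm{cost}^x(C,P):=\sum_{p\in P}\mathrm{dist}(x_p,C)^z .$$

This is $k$-median for $z=1$ and $k$-means for $z=2$. Throughout, $z\ge1$ is fixed, and constants may depend on it. A subset $S\subseteq P$ with positive weights $w$ is an *$\epsilon$-coreset for $x$* if every such $C$ satisfies

$$\mathrm{cost}^x(C,S):=\sum_{p\in S}w(p)\,\mathrm{dist}(x_p,C)^z\in(1\pm\epsilon)\,\mathrm{cost}^x(C,P).$$

Up to factors polylogarithmic in $k/\epsilon$, the optimal coreset size for a single embedding is [Cohen-Addad et al., 2022a,b, Huang et al., 2024, Hu et al., 2026]

$$\Gamma(k,\epsilon):=k\epsilon^{-2}\min\big(\epsilon^{-z},\,k^{z/(z+2)}\big).$$

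Carmel and Krauthgamer [2026] construct coresets when distances in the embedding of interest are expensive. Their premise is that a cheaper embedding, despite its different geometry, tends to order the pairs in the same way. They therefore use a noisy *quadruplet oracle*, which reports which of two pairs is closer, and a limited number of exact distance queries. The output is a coreset for the embedding that answered the distance queries.

This premise raises a structural question. *Do all embeddings that order the pairs in the same way have a small coreset in common?* Such a coreset would survive any order-preserving change of the embedding, including a change made after looking at the coreset.

The family of embeddings in question is large. Together with $x$, it contains the Gaussian-kernel feature maps of $x$ at all bandwidths. Its distance matrices have $\binom n2$ degrees of freedom, so counting parameters gives no useful bound. Even a random sample that works for each embedding with high probability might always fail for an embedding tailored to it.

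### 1.1 Our contribution

A *ranking* is a strict total order $\prec$ on the unordered pairs of items. Write $|e|$ for the length of a pair $e$ in a given embedding. The embedding is *$\mu$-consistent* with the ranking if

$$e\prec f\ \Longrightarrow\ |e|\le(1+\mu)|f|,$$

and *consistent* if this holds with $\mu=0$. An *$(\epsilon,\mu)$-ordinal coreset* is one weighted subset that is an $\epsilon$-coreset for every $\mu$-consistent embedding, in every dimension.

**Theorem 1.1** (Main result)**.** *There is a constant $c>0$ such that, for all $k\ge1$ and $0<\epsilon\le1/4$, every ranking on $n$ items has an $(\epsilon,c\epsilon^2)$-ordinal coreset of size*

$$O\big(\Gamma(k,\epsilon)\log^4(k/\epsilon)\cdot\log n\big).$$

*Moreover, one of size $\Gamma(k,\epsilon)\log n\cdot\mathrm{polylog}(k\epsilon^{-1}\log n)$ can be constructed with probability $1-O(1/\log n)$, using $O(n(k+\log\log n)\log n)$ noisy quadruplet queries and no distance queries.*

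To our knowledge, no sublinear bound was known for this simultaneous guarantee. Even for a single embedding, the constructions without distance queries of Raychaudhury et al. [2026] give a constant-factor guarantee or require bounded doubling dimension.

The next two theorems show that the size and the tolerance are both essentially optimal.

**Theorem 1.2** (Size)**.** *There are constants $\epsilon_0,c_0>0$ such that, for $k\ge3$, $\epsilon\le\epsilon_0$ and $n\ge(k/\epsilon)^{c_0}$, some ranking on $n$ items has no $(\epsilon,0)$-ordinal coreset smaller than $\Gamma(k,\epsilon)\log n/\mathrm{polylog}(k/\epsilon)$.*

**Theorem 1.3** (Tolerance)**.** *If $225\epsilon^2<\mu\le1$, then every $(\epsilon,\mu)$-ordinal coreset of every ranking has more than $n/2$ items, even for $k=1$.*

Finally, we identify the property of Euclidean space that makes Theorem 1.1 possible. Let $\mathcal A$ be a set, and let $\psi:\mathcal A^2\to\mathbb R_{\ge0}$ be symmetric and zero exactly on the diagonal. A *$\psi$-space* is $\mathcal A^d$ with the dissimilarity

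$$\mathrm{dist}(u,v)=\Big(\sum_{i=1}^d\lambda_i\,\psi(u_i,v_i)\Big)^{1/2},$$

for some $d$ and weights $\lambda_i\ge0$. Costs, coresets and consistency are defined as before. We say that $\psi$ has *negative type* if $\sum_{a,b}\gamma_a\gamma_b\psi(a,b)\le0$ for all finitely supported $\gamma$ with $\sum_a\gamma_a=0$.

**Theorem 1.4** (Geometry)**.** *Fix any ranking on $n$ items.*

1. *If $\psi$ has negative type, the set in Theorem 1.1 is an $\epsilon$-coreset for all consistent embeddings into $\psi$-spaces.*
2. *Otherwise there is $\epsilon_\psi>0$, depending only on $\psi$ and $z$, such that a common $\epsilon_\psi$-coreset for these embeddings has more than $n/2$ items. This holds for $k=1$ and any $z>0$, even if we consider only embeddings in which all pairwise distances equal $1$.*

For $1\le p<\infty$, clustering in $\ell_p$ is the case $\psi(a,b)=|a-b|^p$ with exponent $2z/p$. This $\psi$ has negative type exactly when $p\le2$ [Schoenberg, 1938]. Thus, for fixed $k$ and small fixed $\epsilon$, the size of a common coreset is $O(\log n)$ for $p\le2$ and $\Omega(n)$ for $p>2$.

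### 1.2 Technical overview

The construction peels $P$ into $O(\log n)$ layers, cuts each layer into roughly $k$ cells, and samples uniformly from each cell. Peeling follows the successive sampling of Mettu and Plaxton [2004]. We express its success event in terms of the ranking alone, so that it controls the cell diameters in all embeddings at once.

The main step is to show that the samples are accurate in all embeddings at once. We prove that letting the embedding vary costs almost nothing in covering numbers (Lemma 4.4). At a given scale, rounded squared length is a monotone function of rank. On $m$ items, the whole Gram matrix is therefore described to accuracy $\eta^2$ by $O(\eta^{-2})$ breakpoints. A perceptron argument replaces a center by a combination of $O(\eta^{-2})$ items with coefficients of size $O(\eta)$. This amplifies the error from $\eta^2$ to $O(\eta)$.

Hence the embedding and the center together take $O(\eta^{-2}\log m)$ bits, the usual bound for the center alone. The same calculation explains why the tolerance is quadratic in $\epsilon$. We then combine this bound with chaining, treating cells near the centers and cells far from them separately, as in Cohen-Addad et al. [2022b] and Huang et al. [2024].

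For Theorem 1.2, we stack copies of a classical hard instance so that each copy dominates the cost in some consistent embedding. For Theorems 1.3 and 1.4, we add a coordinate that marks the omitted items. When negative type fails, other coordinates can cancel its effect on every pairwise distance, while a center can still detect it.

### 1.3 Related work

Clustering with a quadruplet oracle was introduced by Addanki et al. [2021] and developed by Galhotra et al. [2024] and Raychaudhury et al. [2025, 2026]. The last of these also uses successive sampling. The closest work is that of Carmel and Krauthgamer [2026], who implement the ring sampling of Chen [2009] with approximate sorting. Their coreset has size independent of $n$, serves one embedding, and uses about $k^2\epsilon^{-2}\min(d,\epsilon^{-2})\log^2n$ distance queries. Burkhardt et al. [2024] study clustering when each item ranks the others, and show that $\Omega(\log n)$ centers are needed for constant distortion.

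Some coresets serve several objectives on one geometry. Bachem et al. [2018] vary the exponent, and Braverman et al. [2019] vary the weights of an ordered objective. Ordinal embedding theory shows that a ranking nearly determines a dense configuration of known dimension [Kleindessner and von Luxburg, 2014, Arias-Castro, 2017]. We make no such assumption, and our embeddings need not resemble one another.

Uniform convergence over families of kernels, including radial basis kernels, was studied by Ying and Campbell [2010]. The use of the perceptron to bound $\ell_\infty$ covering numbers follows Zhang [2002]. A square-root loss like the one in Theorem 1.3 occurs when a near-isometry is extended to one more point [Mahabadi et al., 2018].

## 2 Preliminaries

We assume $n\ge4$ and $\epsilon\le1/4$. Logarithms are binary. Note that $\mu$-consistency is preserved by scaling.

Consistent embeddings may have tied distances and coinciding points. Forbidding these would not change which sets are ordinal coresets. Every ranking is realized strictly by a perturbed regular simplex [Bilu and Linial, 2005]. Appending a vanishingly small copy of that simplex removes the ties, and the coreset inequalities pass to the limit.

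The quadruplet oracle reports whether $e\prec f$. Its errors are persistent, and independent across distinct comparisons. The error probabilities either all equal a constant $\varphi<1/4$ or are all at most a constant $\varphi<1/11$. Both cases are covered by the sorting result that we use (Lemma 4.1).

A class of functions on items *has entropy $H$ on $m$ items* if the following holds. For every set $Y$ of at most $m$ items and every $\eta\in[\epsilon,1/2]$, the class splits into at most $\exp(H/\eta^2)$ parts, such that two functions in the same part differ by $O(\eta)$ on $Y$. We use the following standard chaining bound. Its proof, like the other deferred proofs, is in Appendix A.

**Lemma 2.1** (Chaining)**.** *Let $Y_1,\dots,Y_m$ be independent random items, and let $a\in\mathbb R_{\ge0}^m$. Let $\mathcal G$ be a class of functions bounded by $O(1)$ that has entropy $H\ge1$ on $m$ items. With probability at least $1-e^{-u}$,*

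$$\sup_{g\in\mathcal G}\Big|\sum_ta_t\big(g(Y_t)-\mathbb Eg(Y_t)\big)\Big|=O\Big(\epsilon\|a\|_1+\big(\sqrt H\log\tfrac1\epsilon+\sqrt u\big)\|a\|_2\Big).$$

## 3 Algorithm description

The algorithm has an integer parameter $K\ge16k$. It calls a sorting routine with *dislocation* $D$, meaning that each element ends within $D$ positions of its true rank. Set

$$B:=\min\big(\epsilon^{-1},K^{1/(z+2)}\big),\qquad \Lambda:=\log^2(K/\epsilon),\qquad s:=\lceil\epsilon^{-2}B^z\Lambda^2\rceil .$$

Start with $U_1=P$, and write $n_j=|U_j|$. Repeat Steps 1–3 for $j=1,2,\dots$ while $n_j\ge4(K+2D+1)$.

**Step 1: Pivots and sorting.** Draw $K$ items from $U_j$ independently and uniformly, and let $A_j$ be the set of these *pivots*. Sort all pairs that join $A_j$ to $U_j\setminus A_j$.

**Step 2: Peeling a layer.** Scan the sorted list until $\lceil n_j/2\rceil$ distinct non-pivots have appeared. Assign each of them to the pivot in its first pair. These items and the pivots form the layer $P_j$. Set $U_{j+1}=U_j\setminus P_j$.

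**Step 3: Per-cell sampling.** Each pivot forms a group with the items assigned to it. Cut each group into as few *cells* of size at most $\lceil|P_j|/K\rceil$ as possible. Since $|P_j|\ge K$, there are at most $2K$ cells, each of size at most $2|P_j|/K$. From each cell $Q$, draw $s$ independent uniform items and give each draw weight $|Q|/s$. Call the resulting weighted set $S_j$.

**Step 4: Output.** Return the union $S$ of the sets $S_j$ and the items that were never peeled, the latter with weight $1$.

Since $n_{j+1}\le n_j/2$, there are at most $\log n$ rounds.

## 4 Analysis

### 4.1 Step 1: Pivots and sorting

**Lemma 4.1** (Geissmann et al., 2025)**.** *Under the noise model of Section 2, one can sort $m$ elements using $O(m\log m)$ comparisons so that, with probability $1-O(1/m)$, the dislocation is $O(\log m)$.*

Every pair sorted in round $j$ contains a pivot, and the pivots leave in that round. No pair is therefore sorted twice. The errors met in a round are independent of the preceding rounds, and Lemma 4.1 applies with $D=\Theta(\log n)$.

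### 4.2 Step 2: Peeling a layer

Let $e_j$ be the $\prec$-last pair used for an assignment in round $j$. Given an embedding, put $r_j=|e_j|$. If the embedding is $1$-consistent, every cell of $P_j$ has diameter at most $4r_j$.

**Lemma 4.2.** *Fix $U_j$. With probability at least $1-e^{-K/16}$, the pivots have the following property. If the sort has dislocation at most $D$, then for every $1$-consistent $x$ and every $|C|\le k$, at least $n_j/8$ items satisfy $\mathrm{dist}(x_p,C)\ge r_j/4$.*

**Lemma 4.3.** *If the conclusion of Lemma 4.2 holds in every round, then every $1$-consistent $x$ and every $|C|\le k$ satisfy*

$$\sum_jn_jr_j^z\le32\cdot4^z\,\mathrm{cost}^x(C,P).$$

### 4.3 Step 3: Per-cell sampling

The next lemma is the core of the proof. The embedding, its dimension and the center all vary, and only the ranking is fixed.

**Lemma 4.4** (Entropy of a ranking)**.** *The class*

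$$\mathcal F:=\big\{p\mapsto\min(1,\|x_p-c\|)\ :\ d\ge1,\ \ x:P\to\mathbb R^d\text{ is }\epsilon^2\text{-consistent},\ \ c\in\mathbb R^d\big\}$$

*has entropy $O(\log(2m)\log(1/\epsilon))$ on $m$ items.*

**Lemma 4.5** (Per-layer guarantee)**.** *Fix the cells of $P_j$. With probability at least $1-e^{-K}$, the following holds for every $\epsilon^2$-consistent $x$, every upper bound $r$ on the cell diameters in $x$, and every $|C|\le k$:*

$$\big|\mathrm{cost}^x(C,S_j)-\mathrm{cost}^x(C,P_j)\big|\le O(\epsilon)\big(\mathrm{cost}^x(C,P_j)+|P_j|\,r^z\big).$$

### 4.4 Algorithm correctness

*Proof of Theorem 1.1.* Suppose the conclusions of Lemmas 4.2 and 4.5 hold in all rounds. Apply Lemma 4.5 with $r=4r_j$, sum over $j$, and use Lemma 4.3. The unpeeled items cause no error, so $S$ is an $(O(\epsilon),\epsilon^2)$-ordinal coreset. Its size is

$$O(Ks\log n+D)=O\big(\Gamma(K,\epsilon)\log^4(K/\epsilon)\log n\big).$$

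Dividing $\epsilon$ by a constant gives the stated accuracy and tolerance.

For existence, sort exactly, so that $D=0$, and take $K=16k$. Each choice of pivots and each choice of samples succeeds with positive probability. Fix successful choices round by round.

For the construction, take $K=16(k+\lceil2\ln\log n\rceil)$. The pivots and samples fail with total probability $O(1/\log n)$. The sorts fail with total probability $\sum_jO(1/n_j)=O(1/\log n)$, because the $n_j$ decrease geometrically and exceed $D$. The number of comparisons is $\sum_jO(Kn_j\log n)=O(Kn\log n)$. Finally, $\Gamma(K,\epsilon)\le(K/k)^2\,\Gamma(k,\epsilon)$. □

## 5 Lower bounds and other geometries

The size lower bound starts from the classical one.

**Theorem 5.1** (Hu et al., 2026, Theorem 1.2, extending Huang et al., 2024)**.** *For every $k\ge1$ and $0<\epsilon\le1/2$, there is a Euclidean set of $(k/\epsilon)^{O(1)}$ points whose $\epsilon$-coresets all have size at least $\Gamma(k,\epsilon)/\mathrm{polylog}(k/\epsilon)$.*

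The bound on the number of points comes from their explicit construction. To fit many copies into $n$ items, we first replace this set by one with polynomially bounded coordinates.

**Lemma 5.2.** *Let $X$ be a Euclidean set of $N>k$ points, and let $0<\theta\le1/10$. There are numbers $R,\gamma^{-1}\in[1,(N/\theta)^{O(1)}]$ and points $q_u\in\gamma\mathbb Z^{N+k}$ of norm at most $2R$, indexed by $u\in X$, with the following property. Put $f_C(u)=\mathrm{dist}(q_u,C\cup\{0\})^z$. If weights $w_u\ge0$ satisfy*

$$\Big|\sum_u(w_u-1)f_C(u)\Big|\le\theta\Big(1+\sum_uf_C(u)\Big)\qquad\text{whenever }0\le|C|\le2k,\tag{1}$$

*then they define an $O(\theta)$-coreset of $X$ for $k$ centers.*

**Lemma 5.3** (Direct sum)**.** *There is a constant $c_1$ with the following property. Let $\epsilon\le1/20$, and let $X$ be a Euclidean set of $N>k$ points whose $c_1\epsilon$-coresets for $k$ centers all have size at least $\sigma$. Then there is $W\le(N/\epsilon)^{O(1)}$ such that, for every $n$, some ranking on $n$ items has no $(\epsilon,0)$-ordinal coreset for $2k+1$ centers smaller than $\sigma\lfloor\log_Wn\rfloor$.*

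*Proof of Theorem 1.2.* Let $k'=\lfloor(k-1)/2\rfloor$, and take $X$ from Theorem 5.1 with parameters $k'$ and $c_1\epsilon$. If $|X|\le k'$, replace it by any $k'+1$ distinct points, all of which a coreset must keep. Apply Lemma 5.3, and note that $\Gamma(k',c_1\epsilon)=\Theta(\Gamma(k,\epsilon))$. □

The linear lower bounds use the following observation, which is immediate from the definition of a coreset.

**Observation 5.4.** *If $S$ is an $\epsilon$-coreset for $x$ and each item of $S$ is equidistant from two centers $c,c'$, then $\mathrm{cost}^x(c',P)\le\frac{1+\epsilon}{1-\epsilon}\,\mathrm{cost}^x(c,P)$.*

Given any $S$ with $|S|\le n/2$, the proofs of Theorem 1.3 and of the second part of Theorem 1.4 exhibit an embedding and two centers that violate this inequality. They appear in Appendix A.4.

## A Deferred Proofs

### A.1 Proof from Section 2

*Proof of Lemma 2.1.* Changing $Y_t$ changes the supremum by $O(a_t)$. By McDiarmid's inequality, with probability at least $1-e^{-u}$ the supremum exceeds its mean by at most $O(\sqrt u\,\|a\|_2)$. By symmetrization, the mean is at most $2\,\mathbb E\sup_g|\sum_t\sigma_ta_tg(Y_t)|$, where the $\sigma_t$ are independent uniform signs.

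Condition on the $Y_t$. For $1\le i\le\lfloor\log(1/\epsilon)\rfloor$, let $g_i$ be a fixed representative of the part containing $g$ at precision $2^{-i}$, and let $g_0=0$. The differences $g_i-g_{i-1}$ range over at most $\exp(2H4^i)$ vectors, with entries $O(2^{-i})$. By the subgaussian maximal inequality, each $i$ contributes $O(\sqrt H\|a\|_2)$ to the expectation. The difference between $g$ and its last representative contributes $O(\epsilon\|a\|_1)$. □

### A.2 Proofs from Section 4.2

*Proof of Lemma 4.2.* Call a set of items *$e$-small* if all its pairs precede $e$. Call $e$ *covering* if some $k$ $e$-small subsets of $U_j$ cover more than $7n_j/8$ items. We show that, with the stated probability, $e_j$ is not covering.

If no pair is covering, this is immediate. Otherwise let $e^*$ be the first covering pair, and fix $k$ sets that witness it. They depend only on $U_j$ and the ranking. A subfamily whose union has at least $n_j/8$ items contains no pivot with probability at most $e^{-K/8}$. Hence, except with probability $2^ke^{-K/8}\le e^{-K/16}$, the sets without a pivot cover fewer than $n_j/8$ items. In that case, more than $3n_j/4$ items are pivots or are joined to a pivot by a pair preceding $e^*$.

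Suppose the scan stops at position $t$. Among the sorted pairs, $e_j$ has true rank at most $t+D$, so every pair preceding it has position at most $t+2D$. The number of items that are pivots or are joined to a pivot by a pair preceding $e_j$ is therefore at most

$$K+\lceil n_j/2\rceil+2D\le3n_j/4 .$$

It follows that $e_j\prec e^*$, so $e_j$ is not covering.

Now take any $1$-consistent $x$ and any $|C|\le k$. Two items at distance less than $r_j/4$ from the same center form a pair $f$ with $|f|<r_j/2$. Then $f\prec e_j$, since otherwise $r_j\le2|f|$. So the items of $U_j$ at distance less than $r_j/4$ from $C$ are covered by $k$ sets that are $e_j$-small, and there are at most $7n_j/8$ of them. □

*Proof of Lemma 4.3.* List the distances $\mathrm{dist}(x_p,C)$ as $h_1\ge\dots\ge h_n$. Then $h_i\ge r_j/4$ for $i\le n_j/8$. The intervals $(n_j/16,n_j/8]$ are disjoint. Since $n_j\ge32$, the $j$-th contains at least $n_j/32$ integers. Sum $h_i^z$ over these intervals. □

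### A.3 Proofs from Section 4.3

*Proof of Lemma 4.4.* Fix $Y$ with $|Y|\le m$, and fix $\eta\in[\epsilon,1/2]$. We first assign to each $(x,c)$ one of $\exp(O(\eta^{-2}\log(2m)))$ codes, so that the code determines $\min(1,\|x_p-c\|^2)$ within $O(\eta)$ for all $p\in Y$.

One code covers the case in which no item of $Y$ is within distance $1$ of $c$. Otherwise, record such an item $o$, and translate so that $x_o=0$ and $\|c\|\le1$.

*Coding the embedding.* For a pair $e$ in $Y$, round

$$\min\Big(36,\ \min_{f\succeq e}|f|^2\Big)$$

down to a multiple of $\eta^2$, and call the result $\ell(e)$. The function $\ell$ is nondecreasing along the ranking and takes $O(\eta^{-2})$ values. Its breakpoints specify it, so it has $(m^2+1)^{O(\eta^{-2})}$ possibilities. Record it. We always have $\ell(e)\le|e|^2$, and $\epsilon^2$-consistency gives

$$|e|^2\le36\ \Longrightarrow\ |e|^2-\ell(e)\le72\epsilon^2+\eta^2=O(\eta^2).\tag{2}$$

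Let $Y'$ consist of $o$ and the items $p\in Y$ with $\ell(\{o,p\})\le4$. The code determines $Y'$. An item of $Y\setminus Y'$ has $\|x_p\|>2$, so its truncated squared distance to $c$ is $1$. An item of $Y'$ has $\|x_p\|^2\le(1+\epsilon^2)^2(4+\eta^2)\le9$. Thus (2) applies to all pairs in $Y'$. By polarization, the code determines $\langle x_p,x_q\rangle$ within $O(\eta^2)$ for all $p,q\in Y'$.

*Coding the center.* Start from $c'=0$. While some $p\in Y'$ has $|\langle x_p,c-c'\rangle|>\eta$, add $\pm(\eta/9)x_p$ to $c'$, using the sign of this inner product. Each step lowers $\|c-c'\|^2$ by at least $2\eta^2/9-\eta^2/9=\eta^2/9$, so there are at most $9/\eta^2$ steps. Record the sequence of signed items, which has at most $(2m+1)^{9/\eta^2}$ possibilities. Also record $\|c\|^2$ to precision $\eta$.

For $p\in Y'$, the code now determines $\langle x_p,c'\rangle$ within

$$\frac9{\eta^2}\cdot\frac\eta9\cdot O(\eta^2)=O(\eta).$$

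By the stopping rule, it determines $\langle x_p,c\rangle$ within $O(\eta)$. It therefore determines $\|x_p-c\|^2=\|x_p\|^2-2\langle x_p,c\rangle+\|c\|^2$ within $O(\eta)$.

*Removing the square.* Concatenate the codes of $(x/\rho,c/\rho)$ for all $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\ge\eta$. This multiplies the code length by $O(\log(1/\epsilon))$. Suppose two functions of $\mathcal F$ with the same concatenated code take values $v\ge v'$ at an item of $Y$. If $v\le\eta$, they differ by at most $\eta$. Otherwise choose $\rho$ with $\rho/2<v\le\rho$. The code at that scale gives $v^2-v'^2=O(\eta\rho^2)$, so $v-v'\le(v^2-v'^2)/v=O(\eta)$. □

*Proof of Lemma 4.5.* If $r=0$, there is no error. Otherwise rescale so that $r=1$. Let the cells be $Q_i$, with relative sizes $\omega_i=|Q_i|/|P_j|\le2/K$, and fix an item $a_i$ in each. For a function $g$, let $E_i(g)$ be its average over the sample from $Q_i$ minus its average over $Q_i$.

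Given $x$ and $C$, write $h(p)=\mathrm{dist}(x_p,C)$ and $\Delta_i=1+h(a_i)$. On $Q_i$ we have $h\le\Delta_i\le h+2$. It therefore suffices to prove, for all $x$ and $C$, that

$$\Big|\sum_i\omega_iE_i(h^z)\Big|=O(\epsilon)\sum_i\omega_i\Delta_i^z .\tag{3}$$

We apply Lemma 2.1 with $u=4K$, once for each set of cells and once more for each cell. The total failure probability is at most $(4^K+2K)e^{-4K}\le e^{-K}$. Each application has $m\le2Ks=(K/\epsilon)^{O(1)}$ and, as we verify below, entropy $O(K\log^2(K/\epsilon))$. Its error bound is thus

$$O\big(\epsilon\|a\|_1+\sqrt K\Lambda\|a\|_2\big).\tag{4}$$

Call cell $i$ *near* if $\Delta_i\le4B$, and *far* otherwise.

*Near cells.* Let $\mathcal G$ consist of the functions $\min(f_1,\dots,f_k)^z$ with $f_1,\dots,f_k\in\mathcal F$. Taking products of the partitions in Lemma 4.4 gives the required entropy. For a set $I$ of cells, write $\omega(I)=\sum_{i\in I}\omega_i$, and give each draw from cell $i\in I$ the coefficient $\omega_i/s$. Then $\|a\|_1=\omega(I)$ and $\|a\|_2^2\le2\omega(I)/(Ks)$. By (4) and the choice of $s$, all $I$ and all $g\in\mathcal G$ satisfy

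$$\Big|\sum_{i\in I}\omega_iE_i(g)\Big|=O(\epsilon)\Big(\omega(I)+\sqrt{\omega(I)B^{-z}}\Big)=O(\epsilon)\big(\omega(I)+B^{-z}\big).\tag{5}$$

For each power of two $b\in[1,4B]$, let $I_b$ contain the near cells with $b\le\Delta_i<2b$. On these cells, $h^z=(2b)^zg$ for $g=\min(1,h/(2b))^z$. This $g$ belongs to $\mathcal G$ by scale invariance. By (5), the near cells contribute at most

$$O(\epsilon)\sum_b\big(b^z\omega(I_b)+(b/B)^z\big)=O(\epsilon)\Big(\sum_i\omega_i\Delta_i^z+1\Big).$$

This is within the bound in (3), because $\sum_i\omega_i\Delta_i^z\ge1$.

*Far cells.* Fix $i$. Let $\mathcal G_i$ consist of the functions

$$g(p)=\frac{h(p)^z-h(a_i)^z}{h(a_i)^{z-1}},\qquad p\in Q_i,$$

over all $\epsilon^2$-consistent $x$ in which $Q_i$ has diameter at most $1$ and all $|C|\le k$ with $h(a_i)\ge3$. We have

$$g(p)=\int_0^{h(p)-h(a_i)}z\big(1+y/h(a_i)\big)^{z-1}dy .$$

So $g(p)$ is bounded by $O(1)$, and is $O(1)$-Lipschitz in $h(p)-h(a_i)\in[-1,1]$ and $1/h(a_i)\in[0,1/3]$.

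To bound the entropy, translate so that $x_{a_i}=0$. Write each center as $c=t_cv_c$, with $\|v_c\|=1$ and $t_c\ge3$. With $\alpha=\|x_p\|^2$, $\beta=\langle x_p,v_c\rangle$ and $\tau=1/t_c$,

$$\phi_c(p):=\|x_p-c\|-t_c=\frac{\tau\alpha-2\beta}{1+\sqrt{1-2\tau\beta+\tau^2\alpha}} .$$

This expression is $O(1)$-Lipschitz on $[0,1]\times[-1,1]\times[0,1/3]$, where the radicand is at least $1/3$. Moreover,

$$h(p)-h(a_i)=\min_{c\in C}\Big(\phi_c(p)+\min\big(2,\,t_c-h(a_i)\big)\Big).$$

The truncation at $2$ does not affect the minimum, because $|\phi_c|\le1$ and some center has $t_c=h(a_i)$.

On $Q_i$, the functions $\|x_p\|/2$ and $\|x_p-v_c\|/2$ agree with members of $\mathcal F$, and they determine $\alpha$ and $\beta$ in a Lipschitz way. Record the parts, from Lemma 4.4, of these at most $k+1$ functions. Also record $1/h(a_i)$, $1/t_c$ and $\min(2,t_c-h(a_i))$ to precision $\eta$. This determines $g$ within $O(\eta)$, so $\mathcal G_i$ has the required entropy.

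Use (4) with coefficients $1/s$, together with $|g|=O(1)$. All $g\in\mathcal G_i$ satisfy

$$|E_i(g)|=O\Big(\min\big(1,\ \epsilon+\epsilon\sqrt{KB^{-z}}\big)\Big)=O(\epsilon B),$$

because either $B=1/\epsilon$ or $K=B^{z+2}$. A far cell has $h(a_i)>3$ and $B<\Delta_i$, so

$$|E_i(h^z)|=O(\epsilon B)\,h(a_i)^{z-1}=O(\epsilon)\Delta_i^z .$$

Summing with the weights $\omega_i$ completes the proof of (3). □

### A.4 Proofs from Section 5

*Proof of Lemma 5.2.* Place $X$ in $\mathbb R^N$. This space has a dimension to spare beyond the affine hull of $X$, so it realizes every vector of distances from $X$ to a Euclidean center. Scale so that the optimal cost with $k$ centers is $1$.

Put $M=2k/\theta$ and $R=NM/\theta$. Join points of $X$ at distance at most $M$, and let $Z_1,Z_2,\dots$ be the connected components. Each has diameter at most $\theta R$. There are at most $k$ of them, since each optimal cluster has diameter at most $2$.

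Pick $u_l\in Z_l$, and define $\iota_l(y)=(y-u_l,\,R\mathbf e_l)\in\mathbb R^N\times\mathbb R^k$, where $\mathbf e_l$ is a standard basis vector. For $u\in Z_l$, the point $\iota_l(u)$ has norm $\rho_u\in[R,(1+\theta)R]$. Obtain $q_u$ by rounding it to the grid of spacing $\gamma=\theta/N^2$. This moves it by at most $\theta/N$.

Suppose (1) holds. Taking $C=\emptyset$ gives $\sum_uw_u=O(N)$. For $a,b\ge0$ we have the standard inequality $|a^z-b^z|\le\theta a^z+O(\theta^{1-z})|a-b|^z$. Undoing the rounding therefore changes each $f_C(u)$ by at most $\theta f_C(u)+O(\theta/N)$. So (1) also holds for the unrounded points, with $O(\theta)$ in place of $\theta$. We use these points from now on.

Let $C_l\subset\mathbb R^N$ be sets of total size at most $2k$. The query $\bigcup_l\iota_l(C_l)$, together with the origin, charges $u\in Z_l$ exactly

$$\min\big(\mathrm{dist}(u,C_l),\rho_u\big)^z,$$

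because centers attached to other components are at distance at least $\sqrt2R$. Now fix $C\subset\mathbb R^N$ with $1\le|C|\le k$, and let $V\ge1$ be its cost on $X$.

*Case $V\le(M/2)^z$.* Every point is within $M/2$ of $C$, so each center serves at most one component. Let $C_l$ be the centers serving $Z_l$. The resulting query reproduces the cost of every point, and the error is $O(\theta)(1+V)=O(\theta)V$. In particular, an optimal solution has $w$-weighted cost $O(1)$.

*Case $V>(M/2)^z$.* Here $V\ge k/\theta$. Fix $l$, take $C_l=C$, and give the other components their optimal centers. Those components cost $O(1)$ under both weightings. Thus $f(u)=\min(\mathrm{dist}(u,C),\rho_u)^z$ satisfies

$$\Big|\sum_{u\in Z_l}(w_u-1)f(u)\Big|\le O(\theta)\sum_{u\in Z_l}f(u)+O(1).\tag{6}$$

The same argument with $C_l=\emptyset$ gives $\sum_{u\in Z_l}w_u=(1\pm O(\theta))|Z_l|$.

If all of $Z_l$ is within distance $R$ of $C$, then $f$ is the true cost. Otherwise $\mathrm{dist}(u,C)$ varies over $Z_l$ by a factor $1+O(\theta)$, and the estimate of the total weight gives (6) with the true cost in place of $f$. Summing over $l$ bounds the error by $O(\theta)V+O(k)=O(\theta)V$. □

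*Proof of Lemma 5.3.* Apply Lemma 5.2 with $\theta=2\epsilon$, and choose $c_1$ so that its conclusion is a $c_1\epsilon$-coreset. Set

$$T=8R/\gamma,\qquad W=\lceil8N(2RT)^z/\epsilon\rceil,\qquad L=\lfloor\log_Wn\rfloor .$$

For $1\le i\le L$, *level $i$* consists of $W^{L-i}$ copies of each $u\in X$. This uses at most $W^L\le n$ items. The remaining items always lie at the origin.

Given scales $t_1,\dots,t_L\ge0$, embed a level-$i$ copy of $u$ as $t_iq_u$ in the $i$-th of $L$ orthogonal blocks. A pair $e$ then has squared length $\gamma^2\sum_it_i^2a_i(e)$, where the $a_i(e)$ are integers in $[0,T^2/4]$ that do not depend on the scales. Rank the pairs lexicographically by $(a_L(e),\dots,a_1(e))$, breaking ties arbitrarily.

If $t_{i+1}\ge Tt_i$ for all $i$, then $\sum_{i<j}t_i^2T^2/4\le t_j^2$ for all $j$, so the embedding is consistent with this ranking. In particular, the embedding $x^{(j)}$ with $t_i=0$ for $i<j$ and $t_i=T^{i-j}$ for $i\ge j$ is consistent.

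Let $S$ be an $(\epsilon,0)$-ordinal coreset for $2k+1$ centers. In $x^{(i)}$, a single center at the origin costs at most $2N(2R)^zW^{L-i}$. Hence the weighted sum of $\|q_u\|^z$ over level $i$ is at most $4N(2R)^zW^{L-i}$, both for $S$ and for $P$.

Now consider $x^{(j)}$ with one center at the origin and at most $2k$ centers in block $j$. The lower levels cost nothing. For both $S$ and $P$, the higher levels cost at most

$$4N(2R)^zW^{L-j}\sum_{i\ge1}(T^z/W)^i\le\epsilon W^{L-j}.$$

Let $w_u$ be the total weight in $S$ of the level-$j$ copies of $u$, divided by $W^{L-j}$. The coreset inequality for $x^{(j)}$ shows that these weights satisfy (1) with $\theta=2\epsilon$. They therefore define a $c_1\epsilon$-coreset of $X$, so $S$ has at least $\sigma$ items in level $j$. This holds for each of the $L$ levels. □

*Proof of Theorem 1.3.* Suppose $|S|\le n/2$, and put $t=\sqrt\mu$. Take orthonormal vectors $\mathbf e_0$ and $(\mathbf e_p)_{p\in P}$. Let $x_p=\mathbf e_p$ for $p\in S$, and $x_p=\mathbf e_p+t\mathbf e_0$ otherwise. All squared distances are $2$ or $2+\mu$, so $x$ is $\mu$-consistent with every ranking.

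Items of $S$ have squared distance $2$ to both centers $\pm\mathbf e_0$. The other items have squared distance at most $2$ to $\mathbf e_0$, and at least $2+2t$ to $-\mathbf e_0$. The ratio of the two costs on $P$ is therefore at least

$$1+\tfrac12\big((1+t)^{z/2}-1\big)\ge1+\frac t5>1+3\epsilon\ge\frac{1+\epsilon}{1-\epsilon}.$$

This contradicts Observation 5.4. □

*Proof of Theorem 1.4.* If $\psi$ has negative type, so does the squared dissimilarity of every $\psi$-space. By Schoenberg's theorem, the embedded items and any $k$ centers map isometrically into a Euclidean space. This preserves consistency and all costs, which proves the first part.

Otherwise, take a vector $\gamma$ that violates negative type. Normalize its positive and negative parts to obtain finitely supported distributions $\alpha,\beta$ on $\mathcal A$. Write $\psi_{\alpha\beta}$ for the mean of $\psi$ on independent draws from $\alpha$ and $\beta$, and define $\psi_{\alpha\alpha},\psi_{\beta\beta}$ likewise. The violation says that

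$$g:=\tfrac12(\psi_{\alpha\alpha}+\psi_{\beta\beta})-\psi_{\alpha\beta}>0 .$$

Let $|S|\le n/2$, put $T=P\setminus S$, and fix distinct $a,b\in\mathcal A$. We build an embedding from three blocks of coordinates.

- Label the items independently, by $\alpha$ on $S$ and by $\beta$ on $T$. Block 1 has one coordinate for each possible labeling, weighted by its probability.
- Block 2 has one coordinate for each item $p$, equal to $b$ at $p$ and to $a$ elsewhere. Its weight is $\psi_{\beta\beta}/(2\psi(a,b))$ if $p\in S$, and $\psi_{\alpha\alpha}/(2\psi(a,b))$ if $p\in T$.
- Block 3 has two coordinates, each of weight $g/\psi(a,b)$. They equal $(a,a)$ on $S$ and $(b,a)$ on $T$.

The contributions to the squared distance of a pair are as follows.

| Pair | Block 1 | Block 2 | Block 3 |
|---|---|---|---|
| within $S$ | $\psi_{\alpha\alpha}$ | $\psi_{\beta\beta}$ | $0$ |
| within $T$ | $\psi_{\beta\beta}$ | $\psi_{\alpha\alpha}$ | $0$ |
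| across | $\psi_{\alpha\beta}$ | $(\psi_{\alpha\alpha}+\psi_{\beta\beta})/2$ | $g$ |

Every row sums to $\psi_{\alpha\alpha}+\psi_{\beta\beta}>0$. The embedding is thus equilateral and consistent with every ranking. Rescaling the weights makes all distances $1$ without changing cost ratios.

Let the centers $c,c'$ equal $a$ throughout Blocks 1 and 2, and let them equal $(b,a)$ and $(a,b)$, respectively, on Block 3. Each item of $S$ is equidistant from them. For each item of $T$, the squared distance to $c'$ exceeds the squared distance to $c$ by $2g$. All squared distances to $c$ are at most a constant $M>0$ that depends only on $\psi$. Hence

$$\frac{\mathrm{cost}^x(c',P)}{\mathrm{cost}^x(c,P)}\ \ge\ 1+\frac{\min_{0\le y\le M}\big((y+2g)^{z/2}-y^{z/2}\big)}{2M^{z/2}}\ >\ 1 .$$

This bound depends only on $\psi$ and $z$. It contradicts Observation 5.4 when $\epsilon_\psi$ is small enough. □
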